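\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\Capa}{\operatorname{Cap}}

\title[Far-field expansions with complex coordinates]{Bounds on the Optimal Convergence Factor of Far-Field Expansions with Complex Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A monotone complex deformation of the coordinates with slope at most $L$ raises the convergence factor of multipole expansions from $r/R$ to as much as $(1+L+\cO(L^2))\,r/R$, and can make them diverge. We study how much of this loss other separated expansions can avoid. We treat the Laplace and Helmholtz kernels in two and three dimensions, with the wavenumber and a smooth componentwise deformation held fixed. For every $L$ and every pair of concentric balls, the optimal factor is at most $(r/R)^{1/(1+L^2)}$. This holds for all large orders in two dimensions, and in geometric mean over the orders in three. For the three-dimensional Laplace kernel it holds for all large orders with $1+CL^2$ in place of $1+L^2$, where $C$ depends on $R/r$. Two examples give lower bounds for all separated expansions. The first shows that the exponent in the corresponding estimate for boxes cannot be increased uniformly in $R/r$, for any $L$. The second shows that, for balls and small $L$, a loss of order $L^2$ occurs at every separation.
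\end{abstract}

\maketitle

\section{Introduction}

Integral equations on unbounded interfaces can be truncated with small error once the interface has been deformed into complex space, where outgoing waves decay \cite{LLQ}. The resulting matrices are dense, and their entries are Green's functions evaluated at complex points. Goodwill, Greengard, Hoskins, Rachh and Wang \cite{GGHRW} extended the fast multipole method (FMM) \cite{GR} to such matrices. They assume that the imaginary part of each coordinate is a nondecreasing function of its real part, with Lipschitz constant $L<1$. For sources and targets whose real parts lie in $|y|\le r$ and $|x|\ge R$, they bound the error of the degree-$P$ multipole expansion by a multiple of $(\chi(L)r/R)^P$, provided that $\chi(L)r/R<1$. Here
\[
\chi(L)=\tfrac12\bigl(2+L^2+L\sqrt{L^2+4}\bigr)=1+L+\cO(L^2).
\]

An FMM need not use multipoles. Kernel-independent schemes \cite{YBZ} and numerical compression \cite{CGMR} produce other separated expansions, and guarantees for kernel-independent methods are left open in \cite{GGHRW}. It is therefore natural to ask how much of the factor $\chi(L)$ is due to the kernel and how much to the choice of basis.

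In this paper, we show that the intrinsic cost of complexification is governed by $1+L^2$. We prove three results, all asymptotic in the number of terms for a fixed smooth deformation and a fixed wavenumber. First, the optimal convergence factor is at most $(r/R)^{c/(1+L^2)}$, for all $L\ge0$ and $r<R$. Here $c=1$ for concentric balls, $c=\pi/4$ for squares and $c=\sqrt{\pi/6}$ for cubes. In 2-D this holds for all large orders (Theorem~\ref{thm:2d}). In 3-D it holds in geometric mean over the orders (Theorem~\ref{thm:mean}). For the 3-D Laplace kernel on balls, it holds for all large orders with $1+C(R/r)L^2$ in place of $1+L^2$ (Theorem~\ref{thm:3d}). Second, for squares and cubes and for every $L$, no exponent larger than $c/(1+L^2)$ is valid for all $R/r$ (Theorem~\ref{thm:box}). Third, for balls at any fixed separation and small $L$, some deformation increases the optimal factor by a relative amount of order $L^2$ (Theorem~\ref{thm:ball}).

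For example, take $r/R=\sqrt2/3$, which corresponds to one box of separation in 2-D, and the slope $L=3/4$ of the 2-D experiments in \cite{GGHRW}. Then $\chi(L)r/R\approx0.98$, while the optimal factor is at most $0.62$.

Apart from \cite{GGHRW}, the closest results that we know of are of three kinds. Rank estimates for elliptic operators with rough coefficients \cite{BH} apply very generally, but do not give a convergence factor. Exact singular values are known for harmonic functions on real concentric balls \cite{BC}. Sharp width asymptotics are known for holomorphic functions, through the work of Erokhin, Widom, Zakharyuta and Nivoche (see \cite{Widom,BN}), and we use them below. Our proof of Theorem~\ref{thm:mean} follows a Gram determinant along a family of surfaces and applies a Weyl law on each. This idea comes from the counting of harmonic functions of polynomial growth \cite{CM,LW}. The constant $1+L^2$ comes from an inequality for the complexified symbol, Lemma~\ref{lma:symbol}.

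\section{Background}

\subsection{Complexified Green's functions}

Throughout, $d\in\{2,3\}$, $\kappa\ge0$, $L\ge0$ and $\Lambda=1+L^2$. The dot product on $\C^d$ is bilinear. We use the assumption of \cite{GGHRW}, centered at the origin and without the restriction $L<1$.

\begin{assumption}\label{ass}
The map $\psi(x)=(\psi_1(x_1),\dots,\psi_d(x_d))$ satisfies $\psi_j\in C^\infty(\R)$, $\psi_j(0)=0$ and $0\le\psi_j'\le L$ for each $j$.
\end{assumption}

We label the complex point $Z(x)=x+i\psi(x)$ by its real part $x$. For $x\ne y$ we set
\[
\rho(x,y)=\sqrt{(Z(x)-Z(y))\cdot(Z(x)-Z(y))},\qquad G(x,y)=\mathcal G(\rho(x,y)),
\]
with principal branches. In 3-D, $\mathcal G(\rho)=e^{i\kappa\rho}/(4\pi\rho)$. In 2-D, $\mathcal G(\rho)$ is $\frac i4H_0^{(1)}(\kappa\rho)$ if $\kappa>0$ and $-\frac1{2\pi}\log\rho$ if $\kappa=0$.

\subsection{Separated expansions}

Let $D$ be the open unit ball or the box $(-1,1)^d$, and let $0<r<R$. The smallest error of an expansion with $N$ terms is
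\begin{equation}\label{eqn:eN}
e_N=\inf_{f_j,g_j}\ \sup_{x\notin RD,\ y\in r\overline D}\Bigl|G(x,y)-\sum_{j=1}^Nf_j(x)g_j(y)\Bigr|.
\end{equation}
The $f_j$ are arbitrary, the $g_j$ are bounded Borel functions, and both may depend on $\psi$. This is the error per unit $\ell^1$ norm of the densities, as in \cite{GGHRW}. Since $G$ is symmetric, it also covers local expansions.

A multipole expansion of degree $P$ has at most $2P+1$ terms in 2-D and $(P+1)^2$ terms in 3-D. We therefore define the \emph{order} of an $N$-term expansion to be $p(N)=N/2$ in 2-D and $p(N)=\sqrt N$ in 3-D.

\begin{definition}[Optimal convergence factors]
The upper, lower and mean factors are
\[
\mu_+=\limsup_{N\to\infty}e_N^{1/p(N)},\qquad
\mu_-=\liminf_{N\to\infty}e_N^{1/p(N)},\qquad
\bar\mu=\limsup_{N\to\infty}(e_1\cdots e_N)^{1/(p(1)+\dots+p(N))}.
\]
\end{definition}

Any family of expansions with error $\cO(\mu^P)$ at order $P$ has $\mu\ge\mu_+$. Since $e_N$ is nonincreasing and $\sum_{j\le N}p(j)\sim(1-1/d)Np(N)$, we have
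\begin{equation}\label{eqn:order}
\mu_-\le\bar\mu\le\mu_+\le\bar\mu^{\,1-1/d}.
\end{equation}

For a bounded convex domain $D$ containing the origin, with outward normal $n$, we define $c_D>0$ by
\begin{equation}\label{eqn:cD}
c_D^{1-d}=\frac1{|S^{d-1}|}\int_{\partial D}(x\cdot n)^{1-d}\,dS.
\end{equation}
This number is invariant under dilation. It equals $1$ for the ball, $\pi/4$ for the square and $\sqrt{\pi/6}$ for the cube.

\subsection{The multipole expansion}

We first note that the factor in \cite{GGHRW} cannot be lowered without changing the basis. Write $z_\pm=Z_1\pm iZ_2$.

\begin{lemma}\label{lma:multipole}
Let $\kappa=0$, $\psi_1(t)=Lt$ and $\psi_j=0$ for $j>1$. There are points with $|y|=r$ and $|x|=R$ at which the degree-$m$ terms $T_m$ of the multipole series satisfy $\limsup|T_m|^{1/m}=\chi(L)r/R$.
\end{lemma}

\begin{proof}
We take $x$ and $y$ in the plane of the first two coordinates. There $z_+$ and $z_-$ are real-linear maps with singular values $\chi(L)^{1/2}$ and $\chi(L)^{-1/2}$. We can therefore choose the points so that $w_\pm=z_\pm(y)/z_\pm(x)$ satisfy $|w_-|\le|w_+|=\chi(L)r/R$. The $T_m$ are the Taylor coefficients of $t\mapsto G(x,ty)$ at zero. Since $\rho(x,ty)^2=\rho(x,0)^2(1-tw_+)(1-tw_-)$, the radius of convergence is $1/|w_+|$.
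\end{proof}

\section{Analytic preliminaries}

\subsection{The stretched equation}

Let
\[
\cA=\sum_{j=1}^d\Bigl(\frac1{Z_j'}\partial_j\Bigr)^2+\kappa^2,\qquad J=Z_1'\cdots Z_d',\qquad\theta=\arctan L.
\]
The arguments of $(Z_j')^{-2}$ lie in $[-2\theta,0]$, so $-e^{i\theta}\cA$ is uniformly strongly elliptic. By a \emph{solution} we mean a solution of $\cA u=0$.

\begin{lemma}[Fundamental solution, cf.\ \cite{LS}]\label{lma:green}
We have $|\rho(x,y)|\asymp|x-y|$ and $0\le\arg\rho\le\theta$. The function $G(x,\cdot)$ is a solution away from $x$, and for $f\in C_c^\infty(\R^d)$,
\begin{equation}\label{eqn:green}
f(y)=-\int G(x,y)\,\cA f(x)\,J(x)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Replace $Z$ by $x+t\psi(x)$, where $\Re(1+tL)>0$. Then $\rho^2=\sum_j(1+t\gamma_j)^2(x_j-y_j)^2$ with $\gamma_j\in[0,L]$. The numbers $(1+t\gamma_j)^2$ have arguments between $0$ and $2\arg(1+tL)\in(-\pi,\pi)$. Hence $\rho^2\notin(-\infty,0]$ and $|\rho|\asymp|x-y|$, locally uniformly in $t$. At $t=i$ this gives the first assertion, and the chain rule gives the second. Both sides of \eqref{eqn:green} are holomorphic in $t$. For real $t$, the identity is the classical one after a change of variables, so it also holds at $t=i$.
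\end{proof}

In particular, the functions $G(x,\cdot)$ with $x\notin RD$ are uniformly bounded on compact subsets of $RD$. For the 2-D Laplace kernel, this is true after we subtract the constant solution $G(x,0)$. We do so without further comment, at the cost of one term.

Suppose that an expansion in \eqref{eqn:eN} has error $e$, and let $V$ be the span of its $g_j$. The distance to $V$ in the supremum norm on $r\overline D$ is a seminorm. Thus, for bounded and compactly supported $\phi$,
\begin{equation}\label{eqn:dist}
\operatorname{dist}\Bigl(\int_{x\notin RD}G(x,\cdot)\phi(x)\,dx,\ V\Bigr)\le e\,\|\phi\|_{L^1}.
\end{equation}

For bounded open sets $U\Subset U'$, let $\sigma_1(U,U')\ge\sigma_2(U,U')\ge\cdots$ be the singular values of the restriction map from the solutions in $L^2(U')$ to $L^2(U)$.

\begin{lemma}\label{lma:sv}
The following hold with constants independent of $N$.
\begin{enumerate}
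\item If $rD\Subset U\Subset U'\Subset RD$, then $e_N\le C\sigma_N(U,U')$.
\item If $RD\Subset U'$, then $\sigma_{N+1}(rD,U')\le Ce_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), we project $G(x,\cdot)$ onto the first $N-1$ right singular vectors. The remainder is a solution of norm at most $C\sigma_N$ in $L^2(U)$, and interior estimates bound it on $r\overline D$. For (2), let $\vartheta\in C_c^\infty(U')$ equal $1$ on $RD$. For a solution $u$, the function $\cA(\vartheta u)$ vanishes on $RD$ and has $L^1$ norm at most $C\|u\|_{L^2(U')}$. By \eqref{eqn:green} and \eqref{eqn:dist}, the restriction of $u$ lies within $Ce\|u\|_{L^2(U')}$ of $V$.
\end{proof}

\subsection{Two auxiliary estimates}

Let $\Omega\subset\C^k$ be a bounded hyperconvex domain, that is, one with a continuous negative plurisubharmonic exhaustion. Let $K\subset\Omega$ be compact, with regularized relative extremal function $u_K^*$. The relative capacity is $\Capa(K,\Omega)=\int(dd^cu_K^*)^k$, where $dd^c=2i\partial\bar\partial$. For nested Jordan regions in $\C$, it is the least Dirichlet integral of a function equal to $0$ on $K$ and $1$ on $\partial\Omega$. Let $d_m(K,\Omega)$ be the Kolmogorov width of the unit ball of $H^\infty(\Omega)$ in $C(K)$, taken over subspaces of dimension less than $m$.

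\begin{theorem}[{\cite[Theorem 1.1(ii)]{BN}}]\label{thm:BN}
In this setting,
\[
\liminf_{m\to\infty}m^{-1/k}\log\frac1{d_m(K,\Omega)}\ge2\pi\Bigl(\frac{k!}{\Capa(K,\Omega)}\Bigr)^{1/k}.
\]
\end{theorem}

The second estimate is elementary. If $|n|=1$ and $|y|\le r$, then $n\cdot y\le r-|y-rn|^2/(2r)$. Hence every real Lipschitz function $\phi$ satisfies
\begin{equation}\label{eqn:support}
\max_{|y|\le r}\bigl(n\cdot y+\phi(y)\bigr)\le r+\phi(rn)+\tfrac r2\operatorname{Lip}(\phi)^2.
\end{equation}

\section{Upper bounds for separated expansions}

\subsection{Decay rates of the complexified symbol}

Let $\Gamma$ be a diagonal matrix with entries $\gamma_j\in[0,L]$, let $n\in\R^d$ be a unit vector, and let $\xi\perp n$ be real and nonzero. By ellipticity, the quadratic equation
\[
\sum_j\frac{(\lambda n_j+i\xi_j)^2}{(1+i\gamma_j)^2}=0
\]
has a nonzero leading coefficient and no root $\lambda$ on the imaginary axis. Deforming $\Gamma$ to zero shows that exactly one root has positive real part. We denote this real part by $\beta(\xi)$. It is the rate at which a solution with tangential frequency $\xi$ decays into a half-space with outward normal $n$. It is continuous and positively homogeneous of degree one.

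\begin{lemma}\label{lma:symbol}
The set $\{\xi\perp n:\beta(\xi)\le1\}$ is contained in a $(d-1)$-dimensional ball of radius $\Lambda$.
\end{lemma}

\begin{proof}
The set is compact, so it suffices to treat its boundary. If $\beta(\xi)=1$, then $\lambda n+i\xi=n+iw$, where $w$ is real and projects to $\xi$ on $n^\perp$. We write $(I+i\Gamma)^{-1}(n+iw)=u+iv$ with $u,v$ real. Then $|u|=|v|$ and $u\cdot v=0$. With $M=I+\Gamma^2$, we also have
\[
u=n+\Gamma v,\qquad w=\Gamma n+Mv.
\]
Let $B=LI-\Gamma$ and $T=\Lambda I-B^2=M+2\Gamma B$, so that $T\ge M\ge I$. Then
\[
0=|v|^2-|u|^2+2L\,u\cdot v=v\cdot Tv+2v\cdot Bn-1.
\]
Completing the square with $v_0=-T^{-1}Bn$ gives
\[
(v-v_0)\cdot T(v-v_0)=1+n\cdot B^2T^{-1}n=\Lambda\,n\cdot T^{-1}n\le\Lambda.
\]
Since $M^2\le\Lambda M\le\Lambda T$, we obtain $|M(v-v_0)|\le\Lambda$. Thus $w$ lies within $\Lambda$ of the point $\Gamma n+Mv_0$, which does not depend on $\xi$. Projecting onto $n^\perp$ completes the proof.
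\end{proof}

The center of this ball can be at a distance of order $L$ from the origin. Individual modes can therefore decay more slowly at first order in $L$, while the number of slowly decaying modes grows only at second order. The next lemma makes this count precise.

\begin{lemma}\label{lma:weyl}
Let $U$ be a smooth bounded convex domain containing the origin. Define
\[
\nu_j(U)=\inf_{\dim E=j}\ \max_{0\ne u\in E}\frac{\int_{\partial U}(x\cdot n)|u|^2\,dS}{2\int_U|u|^2\,dx},
\]
where $E$ runs over spaces of solutions in $C^\infty(\overline U)$. Then $\liminf_j\nu_j(U)/p(j)\ge c_U/\Lambda$.
\end{lemma}

\begin{proof}
By G\aa rding's inequality, the Dirichlet problem for $\cA_0=e^{i\theta}\cA-m$ on $U$ is uniquely solvable when the constant $m$ is large. Let $\cP$ be its Poisson operator. Every solution satisfies $u=\cP(u|_{\partial U})+\mathcal Ru$, where $\mathcal R$ is $-m$ times the inverse of $\cA_0$ with zero boundary data. This operator is compact on $L^2(U)$. Given $0<\delta<1$, we therefore have $\|\mathcal Ru\|\le\delta\|u\|$ on a subspace of finite codimension $k_\delta$. Solutions in this subspace satisfy $(1-\delta)\|u\|\le\|\cP(u|_{\partial U})\|$.

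Let $w=x\cdot n$, suppose that the quotient is at most $\nu$ on $E$, and put $\nu'=\nu/(1-\delta)^2$. By the min-max principle, the operator $H=w^{-1/2}\cP^*\cP w^{-1/2}$ on $L^2(\partial U)$ has at least $\dim E-k_\delta$ eigenvalues in $[1/(2\nu'),\infty)$.

By the calculus of \cite{BdM}, $\cP^*\cP$ is a classical pseudodifferential operator of order $-1$. Its principal symbol is that of the half-space problem with frozen coefficients, namely $\int_0^\infty|e^{-\lambda t}|^2dt=1/(2\beta)$ with $\gamma_j=\psi_j'(x_j)$. Thus $H$ is positive and elliptic. By Weyl's law \cite{Hor}, applied to $H^{-1}$, the number of these eigenvalues is asymptotic to
\[
(2\pi)^{1-d}\operatorname{vol}\{(x,\xi)\in T^*\partial U:\ w(x)\beta(x,\xi)\le\nu'\}
\]
as $\nu\to\infty$. By Lemma~\ref{lma:symbol} and \eqref{eqn:cD}, this quantity is at most $2\Lambda\nu'/c_U$ in 2-D and $(\Lambda\nu'/c_U)^2$ in 3-D. Hence $p(\dim E)\le(1+o(1))\Lambda\nu'/c_U$, and we let $\delta\to0$.
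\end{proof}

\subsection{The mean convergence factor}

\begin{theorem}[Mean factor]\label{thm:mean}
Under Assumption~\ref{ass}, let $D$ be the ball or the box in dimension $2$ or $3$. For all $\kappa\ge0$ and $0<r<R$,
\[
\bar\mu\le(r/R)^{c_D/(1+L^2)}.
\]
\end{theorem}

\begin{proof}
Let $r<r'<R'<R$, and let $U$ be a smooth convex domain with $rD\Subset r'U$ and $R'U\Subset RD$. We write $\sigma_j=\sigma_j(r'U,R'U)$. By Lemma~\ref{lma:sv}(1), we may assume that these are all positive. Let $E_N$ be the span of the first $N$ right singular vectors. For $\log r'\le t<\log R'$, consider the Hermitian forms on $E_N$ given by
\[
Q_t(u)=\int_{e^tU}|u|^2\,dx,\qquad \dot Q_t(u)=\int_{\partial(e^tU)}(x\cdot n)|u|^2\,dS.
\]
The first is positive definite, and the second is its derivative in $t$. Therefore
\[
\sum_{j=1}^N\log\frac1{\sigma_j}=\frac12\log\frac{\det Q_{\log R'}}{\det Q_{\log r'}}=\int_{\log r'}^{\log R'}\frac12\operatorname{tr}(Q_t^{-1}\dot Q_t)\,dt.
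\]
By the min-max principle, the integrand is at least $\sum_{j\le N}\nu_j(e^tU)\ge0$. Lemma~\ref{lma:weyl} and Fatou's lemma give
\[
\liminf_{N\to\infty}\frac{\sum_{j\le N}\log(1/\sigma_j)}{\sum_{j\le N}p(j)}\ge\frac{c_U}\Lambda\log\frac{R'}{r'}.
\]
Since $N=o(\sum_{j\le N}p(j))$, Lemma~\ref{lma:sv}(1) yields $\bar\mu\le(r'/R')^{c_U/\Lambda}$. For the ball, we take $U=D$. For the box, we take $U=\{\sum_jx_j^{2k}<1\}$ and let $k\to\infty$, so that $c_U\to c_D$. Finally, we let $r'\to r$ and $R'\to R$.
\end{proof}

By \eqref{eqn:order}, the same bound holds for $\mu_-$, and $\mu_+<1$ for all $L$ and all $r<R$. We next improve the resulting estimate for $\mu_+$.

\subsection{The 2-D Laplace and Helmholtz kernels}

\begin{theorem}[Upper factor in 2-D]\label{thm:2d}
Under Assumption~\ref{ass}, let $D$ be the disk or the square. For all $\kappa\ge0$ and $0<r<R$, we have $\mu_+\le(r/R)^{c_D/(1+L^2)}$.
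\end{theorem}

\begin{proof}
We have $\rho^2=(z_+(x)-z_+(y))(z_-(x)-z_-(y))$. By Lemma~\ref{lma:green}, the Lipschitz maps $z_\pm:\R^2\to\C$ are therefore bi-Lipschitz. Fix $R'\in(r,R)$, and let $K_\pm=z_\pm(r\overline D)$ and $\Omega_\pm=z_\pm(R'D)$. For $x\notin RD$, we continue
\[
F_x(a,b)=\mathcal G\Bigl(\sqrt{(z_+(x)-a)(z_-(x)-b)}\Bigr)
\]
from $(0,0)$ to the simply connected set $z_+(RD)\times z_-(RD)$. Then $G(x,y)=F_x(z_+(y),z_-(y))$. With the usual subtraction when $\kappa=0$, the $F_x$ are uniformly bounded on $\Omega_+\times\Omega_-$. For bounded $x$ this follows from compactness, and for large $x$ the continued square root is $\rho(x,0)+\cO(1)$.

Since $4\partial_a\partial_bF_x+\kappa^2F_x=0$, we have
\[
F_x(a,b)+\frac{\kappa^2}4\int_0^a\!\!\int_0^bF_x=F_x(a,0)+F_x(0,b)-F_x(0,0),
\]
where we integrate along the images of radial segments. The $m$th power of this Volterra operator has norm at most $C^m/(m!)^2$ on $C(K_+\times K_-)$. Hence $F_x$ is obtained from the right-hand side by a bounded linear map that is independent of $x$. It thus suffices to approximate $F_x(\cdot,0)$ and $F_x(0,\cdot)$ from fixed subspaces. By Theorem~\ref{thm:BN}, an error $e^{-k}$ is reached with $(C_++C_-+o(1))k/(2\pi)$ terms, where $C_\pm=\Capa(K_\pm,\Omega_\pm)$.

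Let $\gamma_j=\psi_j'$. For a real function $\phi$ on $\R^2$, the Dirichlet integral of $\phi\circ z_\pm^{-1}$ equals
\[
\int\frac{(1+\gamma_2^2)(\partial_1\phi)^2+(1+\gamma_1^2)(\partial_2\phi)^2\mp2(\gamma_1-\gamma_2)\,\partial_1\phi\,\partial_2\phi}{1+\gamma_1\gamma_2}\,dx.
\]
The mixed terms cancel when the two integrals are added. We take $\phi=\log(\|x\|/r)/\log(R'/r)$, truncated to $[0,1]$, where $\|\cdot\|$ is the norm with unit ball $D$. Then
\[
C_++C_-\le2\Lambda\int|\nabla\phi|^2\,dx=\frac{4\pi\Lambda}{c_D\log(R'/r)}.
\]
Since $p(N)=N/2$, the result follows on letting $R'\to R$.
\end{proof}

\subsection{The 3-D Laplace kernel}

In 3-D, we reduce the problem to holomorphic functions on perturbed balls in $\C^2$. We first estimate their capacity. For $s\in\C^2$, let $t=\log|s|^2$ and $\omega=s/|s|\in S^3$.

\begin{lemma}\label{lma:cap}
Let $\ell>0$. Let $a$ and $b$ be real functions on $S^3$ with mean zero, whose supremum norms and Lipschitz constants are at most $\eta$. If $\eta>0$ is small, there are a bounded hyperconvex domain $\Omega$ and a compact set $K\subset\Omega$ such that
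\[
\{t+b\le-C\eta^2\}\subset K,\qquad\Omega\subset\{t+a<\ell+C\eta^2\},\qquad\Capa(K,\Omega)\le(4\pi)^2(\ell^{-2}+C\eta^2).
\]
The constant $C$ and the bound on $\eta$ depend only on $\ell$, locally uniformly.
\end{lemma}

\begin{proof}
In this proof we divide $d^c$ by $4\pi$. Then $d^ct\wedge dd^ct$ is the pullback of the probability measure $d\omega$ on $S^3$. The form $\Theta=dd^ct+dt\wedge d^ct$ is positive and comparable to the product metric in $(t,\omega)$.

\emph{The domains.} Let $a_\epsilon$ and $b_\epsilon$ be mollifications at scale $\epsilon$ on the group $S^3$. They have mean zero and differ from $a$ and $b$ by $\cO(\eta\epsilon)$. Their first and second derivatives in $(\epsilon,\omega)$ are $\cO(\eta)$ and $\cO(\eta/\epsilon)$, respectively. For a large constant $A$ and $-1\le t\le\ell+1$, set
\[
\epsilon_0=\sqrt{A^2\eta^2+t^2},\qquad\epsilon_1=\sqrt{A^2\eta^2+(t-\ell)^2},\qquad q(t)=\epsilon_0^{-1}+\epsilon_1^{-1},
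\]
and let $h=(1-t/\ell)b_{\epsilon_0}+(t/\ell)a_{\epsilon_1}$. Then $h$ has mean zero for each $t$, and
\[
|h|+|\nabla h|\le C_0\eta,\qquad|\nabla^2h|\le C_0\eta q\le2C_0/A,
\]
where $C_0$ is independent of $A$ once $A\eta\le1$. The function $v=t+h$ is increasing in $t$. We take $K=\{v\le0\}$ and $\Omega=\{v<\ell\}$, both understood to contain $\{t\le-1\}$. We have $h=b+\cO(\eta^2)$ on $\partial K$ and $h=a+\cO(\eta^2)$ on $\partial\Omega$, which gives the two inclusions.

\emph{A test function.} With $\delta=C\eta q(t)$, where $C$ is independent of $A$, we have
\[
dd^cv\ge dd^ct-\delta\Theta,\qquad dv\wedge d^cv\ge\tfrac12dt\wedge d^ct-C\eta^2\Theta.
\]
If $A$ is large and $\eta$ is small, then $dd^cv+4\delta\,dv\wedge d^cv\ge0$ and $q(v)\asymp q(t)$. Define $F$ by $F(0)=0$ and $\log F'(c)=C_1\eta\int_{\ell/2}^cq$. For a large enough constant $C_1$, the function $F(v)$ is plurisubharmonic. Moreover, $f=F'-1$ satisfies $|f|\le C\eta\log(2+q)\le1$ on $[0,\ell]$, so $\int_0^\ell f^2=\cO(\eta^2)$.

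The function $u=F(\max(v,0))/F(\ell)-1$ is a continuous plurisubharmonic exhaustion of $\Omega$, and $u\le u_K^*$. For bounded plurisubharmonic functions with zero boundary values and finite mass, the energy $\int(-u)(dd^cu)^2$ decreases as $u$ increases, by integration by parts \cite{Ceg}. The energy of $u_K^*$ is the capacity. Using the layer-cake formula and Stokes' theorem, we obtain
\begin{equation}\label{eqn:energy}
\frac{\Capa(K,\Omega)}{(4\pi)^2}\le\int_\Omega(-u)(dd^cu)^2=\frac1{F(\ell)^3}\int_0^\ell F'(c)^3M(c)\,dc,
\end{equation}
where
\[
M(c)=\int_{v=c}d^cv\wedge dd^cv=1+\int_{v=c}d^ch\wedge(2\,dd^ct+dd^ch)=1+\cO(\eta).
\]

\emph{Cancellation at first order.} Integration in $c$ gives
\[
\int_0^\ell(M-1)\,dc=\int_{0<v<\ell}dv\wedge d^ch\wedge(2\,dd^ct+dd^ch).
\]
Replacing $dv$ by $dt$, and the region by $\{0<t<\ell\}$, changes this by $\cO(\eta^2)$. The first term then vanishes, because $dt\wedge d^ch\wedge dd^ct=\partial_th\,dt\wedge d\omega$ and $h$ has mean zero. The second is $\cO(\eta^2)$ by Stokes' theorem and the identity
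\[
dt\wedge d^ch\wedge dd^ch=dh\wedge d^ct\wedge dd^ch=dd^ct\wedge dh\wedge d^ch-d(d^ct\wedge dh\wedge d^ch).
\]
Consequently, $\int_0^\ell(F')^3M=\ell+3\int_0^\ell f+\cO(\eta^2)$, while $F(\ell)^3=\ell^2(\ell+3\int_0^\ell f)+\cO(\eta^2)$. Substituting these into \eqref{eqn:energy} proves the lemma.
\end{proof}

\begin{theorem}[Upper factor in 3-D]\label{thm:3d}
Under Assumption~\ref{ass}, let $D$ be the ball in $\R^3$, let $\kappa=0$, and let $0<r<R$. Then $\mu_+\le(r/R)^{1/(1+CL^2)}$, where $C$ depends only on $R/r$.
\end{theorem}

\begin{proof}
The case $L=0$ is classical. For $L$ bounded away from zero, the claim follows from Theorem~\ref{thm:mean} and \eqref{eqn:order}. It remains to prove that $\mu_+\le e^{-m+CL^2}$ for small $L>0$, where $m=\log(R/r)$.

The map $\xi(s)=(s_1^2-s_2^2,\ i(s_1^2+s_2^2),\ 2s_1s_2)$ takes $\C^2$ onto the cone $\xi\cdot\xi=0$. We have $\xi(s)=|s|^2(n+i\tau)$, where $n$ and $\tau$ are real, orthonormal, and smooth even functions of $\omega$. Define
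\[
a(\omega)=-\tau\cdot\psi(rn)/r,\qquad b(\omega)=-\tau\cdot\psi(Rn)/R.
\]
Their supremum norms and Lipschitz constants are $\cO(L)$. They have mean zero, because the isometry $s\mapsto i(\bar s_2,-\bar s_1)$ fixes $n$ and reverses $\tau$. From now on, $t=\log(R|s|^2)$.

For $|y|\le r$, inequality \eqref{eqn:support} gives
\[
\Re\,\xi(s)\cdot Z(y)\le r|s|^2(1+a+L^2/2)\le\exp(t-m+a+L^2/2).
\]
Hence the even functions $\Psi_y(s)=1/(1-\xi(s)\cdot Z(y))$ are holomorphic and uniformly bounded on $\Omega_0=\{t+a<m-L^2\}$.

For $|x|\ge R$, let $\hat x=x/|x|$ and $\zeta=\hat x+i\tau'$, where $\tau'$ runs over the unit circle orthogonal to $\hat x$. For small $L$, we have $\Re\,\zeta\cdot(Z(x)-Z(y))>0$. Whittaker's formula \cite{WW} states that $1/|w|$ is the mean of $1/(\zeta\cdot w)$ over this circle, for real $w$ with $\hat x\cdot w>0$. We continue it to the convex set of $w\in\C^3$ with $\Re\,\zeta\cdot w>0$ for all $\tau'$. This yields
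\begin{equation}\label{eqn:whittaker}
\frac1{\rho(x,y)}=\pm\operatorname*{mean}_{\tau'}\frac{\Psi_y(s)}{\zeta\cdot Z(x)},\qquad\text{where }\xi(s)=\frac\zeta{\zeta\cdot Z(x)}.
\end{equation}
By continuity, the sign does not depend on $y$. Put $b'=-\tau'\cdot\psi(R\hat x)/R$. Then $\Re\,\zeta\cdot Z(x)=|x|-\tau'\cdot\psi(x)\ge R(1+b')$, and the argument of $\zeta\cdot Z(x)$ is $\cO(L)$. The points $s$ in \eqref{eqn:whittaker} therefore satisfy $t\le-b'+\cO(L^2)$ and $b(\omega)=b'+\cO(L^2)$. Thus they lie in $K_0=\{t+b\le CL^2\}$.

We apply Lemma~\ref{lma:cap}, after a dilation, with $\eta=CL$, with $t-C'L^2$ in place of $t$, and with $\ell=m-2C'L^2$. If $C'$ is large and $L$ is small, then $K_0\subset\operatorname{int}K$ and $\Omega\Subset\Omega_0$. Choose open sets $U$ and $U'$, invariant under $s\mapsto-s$, with $K_0\subset U\Subset U'\subset K$. Let $\tilde\sigma_j$ be the singular values of the restriction from the even holomorphic functions in $L^2(\Omega_0)$ to $L^2(U)$, and let $E_N$ be the span of the first $N$ right singular vectors. Projecting $\Psi_y$ onto $E_N$ in \eqref{eqn:whittaker} gives $e_N=\cO(\tilde\sigma_N)$.

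Finally, consider the $2N$-dimensional space of functions $\Phi=f+s_1g$ with $f,g\in E_N$. By parity, $|f|$ and $|s_1g|$ are at most $\sup_K|\Phi|$ on $U'$. The maximum principle in $s_1$ then bounds $g$ on $U$. Hence $\sup_\Omega|\Phi|\le C_2\tilde\sigma_N^{-1}\sup_K|\Phi|$, with $C_2$ independent of $N$. A ball in a $2N$-dimensional subspace cannot be approximated to less than its radius from a subspace of smaller dimension \cite[Chapter II]{Pinkus}. Therefore $\tilde\sigma_N\le C_2d_{2N}(K,\Omega)$, and Theorem~\ref{thm:BN} gives
\[
\liminf_{N\to\infty}\frac{\log(1/e_N)}{\sqrt N}\ge\frac{4\pi}{\sqrt{\Capa(K,\Omega)}}\ge m-CL^2.\qedhere
\]
\end{proof}

\section{Lower bounds for separated expansions}

Both examples have slope $L$ in every coordinate on most of the source region, and a smaller slope outside it. It is convenient to use $z=Z/(1+iL)$ and $\kappa_1=\kappa(1+iL)$. If $F$ is entire and $(\Delta+\kappa_1^2)F=0$, then $F(z(x))$ is a solution. We also rescale lengths freely, since this only changes $\kappa$.

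\subsection{Boxes}

In the first example, the gap between two boxes acts as a gap that is $\Lambda$ times thinner. We count the waves that cross it at each face, in the manner of the dimension count for band-limited functions \cite{Landau}.

\begin{theorem}[Lower bound for boxes]\label{thm:box}
There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $D$ be the box in dimension $2$ or $3$, let $0<r<R$, and suppose that
\[
\varepsilon:=\frac{R/r-1}{\sqrt{1+L^2}}\le\varepsilon_0.
\]
Then there is a map $\psi$ satisfying Assumption~\ref{ass} such that, for every $\kappa\ge0$,
\[
\mu_-\ge\exp\Bigl(-(1+C\sqrt\varepsilon)\,\frac{c_D\,(R/r-1)}{1+L^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $r=1$, $\delta=\sqrt\varepsilon$, $h=(R-1)/\Lambda\le\varepsilon$ and $R_1=R+\delta(R-1)$. We take all the $\psi_j$ equal to one smooth odd function, whose derivative lies in $[0,L]$, equals $L$ on $[0,1-\varepsilon]$ and vanishes on $[1,\infty)$. Then $z_j=x_j$ for $|x_j|\le1-\varepsilon$.

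Consider the face $x_d=1$, write $x=(x',x_d)$, and let $\zeta=z_d(x_d)-z_d(1)$. The derivative of $\zeta$ has modulus at most one and positive real part, and it equals $1/(1+iL)$ for $x_d\ge1$. Hence, for $0\le x_d\le R_1$,
\[
\zeta=\zeta_0-b,\qquad|\zeta_0|\le2\varepsilon,\qquad\Re\zeta_0\le(1+\delta)h,\qquad b=(1-\varepsilon-x_d)_+.
\]

\emph{Localized solutions.} Let $k$ be large, and set $T=4k/\delta$, $\ell=1-4\delta$ and $Q=[-\ell,\ell]^{d-1}$. We use $\lesssim$ for bounds that hold up to a factor polynomial in $k$, with all other parameters fixed. Consider the frequencies
\begin{equation}\label{eqn:freq}
\eta\in(\pi/\ell)\mathbb Z^{d-1},\qquad100T\le|\eta|\le k/h.
\end{equation}
For complex $\xi$ with $|\xi|\le3T$, the principal root $\lambda=\sqrt{(\eta+\xi)\cdot(\eta+\xi)-\kappa_1^2}$ is holomorphic and satisfies $|\lambda-|\eta||\le7T$. It follows that
\begin{equation}\label{eqn:growth}
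|e^{\zeta\lambda}|\le\exp\bigl((1+\delta)k+14\varepsilon T-93Tb\bigr)=\exp\bigl((1+57\delta)k-93Tb\bigr).
\end{equation}
The function
\[
u_\eta(x)=\frac1{(2\pi)^{d-1}}\int_Q\int_{[-2T,2T]^{d-1}}\exp\Bigl(-\frac{\delta\,\xi\cdot\xi}{2T}+i\xi\cdot(x'-y')+i\eta\cdot x'+\zeta\lambda\Bigr)\,d\xi\,dy'
\]
is a solution for $|x'|_\infty<1-\varepsilon$. On the face, $u_\eta=W(x')e^{i\eta\cdot x'}$, where $W$ is independent of $\eta$. Up to an exponentially small error, $W$ is the convolution of $1_Q$ with a Gaussian of variance $\delta/T\to0$. Thus $|W|\ge2^{-d}$ on $Q$ for large $k$.

By \eqref{eqn:growth}, we have $|u_\eta|+|\nabla u_\eta|\lesssim e^{(1+57\delta)k}$. This bound improves by a factor $e^{-2k}$ in two regions. If $x_d\le1-\delta$, the improvement follows from $b\ge\delta/2$. If $|x_j|\ge1-3\delta$ for some $j<d$, then $|x_j-y_j|\ge\delta$ on $Q$. In this case, we move the $\xi_j$ contour to the other three sides of the rectangle of height $T\operatorname{sgn}x_j$. The first two terms of the exponent then have real part at most $2k-4k$ on the horizontal side and at most $-6k$ on the vertical sides.

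\emph{Cutoff.} Fix a smooth function $\vartheta$, independent of $k$, such that
\begin{gather*}
\vartheta=1\ \text{ on }\{|x'|_\infty\le1-3\delta,\ 1-\delta\le x_d\le R\},\\
\operatorname{supp}\vartheta\subset\{|x'|_\infty<1-2\delta,\ 1-2\delta<x_d<R_1\}.
\end{gather*}
Inside $RD$, its derivatives are supported in the two regions above. For small $\varepsilon_0$, we therefore have $|\cA(\vartheta u_\eta)|\lesssim e^{-k/2}$ in $RD$, and $|\cA(\vartheta u_\eta)|\lesssim e^{(1+57\delta)k}$ everywhere.

We repeat the construction on all $2d$ faces. The supports for different faces are disjoint. Let $N_k$ be the total number of functions $\vartheta u_\eta$, and let $\Sigma\subset\partial D$ be the union of the $2d$ copies of $Q$. By orthogonality of the exponentials, every linear combination $f$ with a unit coefficient vector satisfies $\|f\|_{L^2(\Sigma)}\ge2^{-d}$.

\emph{Counting.} Take any expansion with $N<N_k$ terms and error $e$, and let $V$ be the span of its $g_j$. We can choose such an $f$ orthogonal to $V$ in $L^2(\Sigma)$. We split \eqref{eqn:green} into integrals over $RD$ and its complement. Local integrability of $G$ and \eqref{eqn:dist} give
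\[
1\lesssim e^{-k/2}+e\cdot\exp\bigl((1+57\delta)k\bigr).
\]
Hence $e_N\ge\exp(-(1+58\delta)k)$ for large $k$ and all $N<N_k$. The ratio of the two radii in \eqref{eqn:freq} is at most $400\delta$. Counting lattice points, we find that $N_k/k^{d-1}$ converges to $(1+\cO(\delta))\,8/(\pi h)$ in 2-D and to $(1+\cO(\delta))\,6/(\pi h^2)$ in 3-D. In both cases, $p(N_k)/k\to(1+\cO(\delta))/(c_Dh)$. Choosing for each $N$ the least large integer $k$ with $N_k>N$, we conclude that $\mu_-\ge\exp(-(1+C\delta)c_Dh)$.
\end{proof}

The theorem applies in two limits. If $L$ is fixed and $R/r\to1$, then $R/r-1\sim\log(R/r)$. Thus, for every $L$, the exponent $c_D/(1+L^2)$ in Theorems~\ref{thm:mean} and~\ref{thm:2d} is the largest that is valid for all concentric boxes.

If instead $R/r$ is fixed and $L$ is large, we combine the theorem with Theorem~\ref{thm:mean} and \eqref{eqn:order}. For the worst deformations, the number of terms needed for an error $\epsilon\to0$ then has the order of
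\[
\bigl(L^2\log(1/\epsilon)\bigr)^{d-1},
\]
with constants depending only on $R/r$.

\subsection{Balls}

The second example applies at every separation, and so covers the range of parameters in \cite{GGHRW}. Below, $\E$ denotes the mean over real orthonormal pairs $(n,\tau)$ with respect to the $O(d)$-invariant probability measure.

\begin{theorem}[Lower bound for balls]\label{thm:ball}
Let $D$ be the ball in dimension $2$ or $3$, let $0<r<R$, and set $a=d\,\E\bigl[|n_1|(|n_1|-r/R)_+\bigr]\in(0,1)$. For every $L\ge0$, there is a map $\psi$ satisfying Assumption~\ref{ass} such that, for every $\kappa\ge0$,
\[
\mu_+\ge\bar\mu\ge\frac rR\Bigl(1+\frac{a^2L^2}{2(1+L^2)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $R=1$, $\phi_j(x)=\operatorname{sgn}(x_j)(|x_j|-r)_+$ and $\psi=L(x-a\phi(x))$. Then $\phi$ is $1$-Lipschitz and $\E[n\cdot\phi(n)]=a$. Write $iL/(1+iL)=\alpha+i\alpha'$, so that $\alpha=L^2/\Lambda=\alpha^2+\alpha'^2$. For $\zeta=n+i\tau$, we have
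\[
\Re\,\zeta\cdot z(x)=n\cdot x+b\cdot\phi(x),\qquad b=a(\alpha'\tau-\alpha n),\qquad|b|^2=a^2\alpha.
\]
Let $H_{R'}=\E\max_{|x|\le R'}\Re\,\zeta\cdot z(x)$. By \eqref{eqn:support} and the symmetry $\tau\mapsto-\tau$,
\[
H_1\le1+\E[b\cdot\phi(n)]+\tfrac12a^2\alpha=1-\tfrac12a^2\alpha.
\]
We replace the $\phi_j$ by uniformly close smooth functions that vanish on $[-r,r]$ and have slopes in $[0,1]$. Then Assumption~\ref{ass} holds, $z(x)=x$ on $rD$, and we can retain the inequality $1/H_1\ge1+a^2\alpha/2$. It now suffices to show that $\bar\mu\ge r/H_{R'}$ for every $R'>1$.

For a harmonic polynomial $u$, define its Vekua transform \cite{Vekua} by
\[
\cV u(z)=u(z)+\sum_{k\ge1}\frac{(-\kappa_1^2\,z\cdot z/4)^k}{k!\,(k-1)!}\int_0^1t^{d/2-1}(1-t)^{k-1}u(tz)\,dt.
\]
If $u$ is homogeneous of degree $m$, this multiplies $u$ by ${}_0F_1(m+d/2;-\kappa_1^2\,z\cdot z/4)$, which tends to $1$ locally uniformly as $m\to\infty$. In particular, $\cV u(z(x))$ is a solution. For $z$ in a bounded set, $|\cV u(z)|\le C\max_{0\le t\le1}|u(tz)|$.

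Let $E_m$ be the space of solutions obtained from homogeneous $u$ of degree $m$. Let $Q_0$ and $Q_1$ be the squared norms of $L^2(rD)$ and $L^2(R'D)$. The spaces $E_m$ are $Q_0$-orthogonal. Through its action on $u$, the group $O(d)$ acts on each of them irreducibly and preserves $Q_0$. Let $X_m$ be the positive operator on $(E_m,Q_0)$ whose quadratic form is the squared $Q_1$-distance to $E_0+\dots+E_{m-1}$. On $E_0+\dots+E_P$, of dimension $N$, block elimination and the min-max principle give
\begin{equation}\label{eqn:det}
\prod_{j=1}^N\sigma_j(rD,R'D)^{-2}\le\frac{\det Q_1}{\det Q_0}=\prod_{m=0}^P\det X_m.
\end{equation}

We estimate these determinants by the coherent-state argument of Berezin and Lieb (see \cite{Lieb}). The vectors $v_\zeta=\cV[(\zeta\cdot z)^m]$ form one orbit in $E_m$, and $Q_0(v_\zeta)=r^{2m}e^{o(m)}$. By Schur's lemma and Jensen's inequality,
\[
\frac{\log\det X_m}{\dim E_m}=\E\frac{\langle(\log X_m)v_\zeta,v_\zeta\rangle}{Q_0(v_\zeta)}\le\E\log\frac{\langle X_mv_\zeta,v_\zeta\rangle}{Q_0(v_\zeta)}.
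\]
Let $K_\zeta\subset\C$ be the convex hull of $\{\zeta\cdot z(x):|x|\le R'\}$, which contains zero. Every polynomial in $\zeta\cdot z$ is harmonic. Hence $\langle X_mv_\zeta,v_\zeta\rangle\le Ct_m(K_\zeta)^2$, where $t_m(K)$ is the least supremum norm on $K$ of a monic polynomial of degree $m$.

The numbers $t_m(K_\zeta)^{1/m}$ are uniformly bounded and tend to the logarithmic capacity of $K_\zeta$ \cite{Ransford}. This capacity is the leading coefficient of the exterior conformal map, so it is at most the perimeter divided by $2\pi$. By Cauchy's formula, the latter is the mean of the support function of $K_\zeta$. Since the distribution of $\zeta$ is invariant under multiplication by unit complex numbers, Fatou's lemma and Jensen's inequality give
\[
\log\det X_m\le2m\dim E_m\,\bigl(\log(H_{R'}/r)+o(1)\bigr).
\]
Finally, $\sum_{m\le P}m\dim E_m\sim\sum_{j\le N}p(j)$. Together with \eqref{eqn:det} and Lemma~\ref{lma:sv}(2), this proves $\bar\mu\ge r/H_{R'}$.
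\end{proof}

\section{Discussion and Conclusion}

We have bounded the best convergence factor of the complexified Laplace and Helmholtz kernels from both sides. For balls with $R/r$ fixed and $L\to0$, the worst-case mean factor exceeds $r/R$ by a relative amount of exact order $L^2$. The same is true of the upper factor for both 2-D kernels and for the 3-D Laplace kernel. For the Laplace kernel, the first-order loss and the divergence in Lemma~\ref{lma:multipole} are thus due to the multipole basis. For boxes, the constant $1+L^2$ is attained in the limit of small separation, for every $L$.

Several questions remain. In 3-D, we have not proved that $\mu_+=\bar\mu$. For the 3-D Helmholtz kernel, and for cubes, our bound on $\mu_+$ is only the one from \eqref{eqn:order}, which loses a factor $2/3$ in the exponent. We have also not found the exact worst-case factor at a fixed separation. Finally, the estimates are asymptotic for fixed $\psi$ and $\kappa$, and the bases depend on $\psi$. They do not address the high-frequency regime, or the cost of computing such bases and their translation operators in a multilevel algorithm.

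\end{document}
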